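# Exact Penalty for Nonsmooth Objectives at Critical Points of a Constraint in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization in a Hilbert space under one equality or inequality constraint $g$, where solutions may be critical points of $g$. Zaslavski's exact penalty theorem for this situation requires the objective to have a Lipschitz gradient near the solutions. We extend it to a scale $S_1\subset S_2\subset\dots\subset S_\infty$ of classes of nonsmooth objectives. The class $S_m$ contains the maxima of $m$ smooth functions, and $S_\infty$ contains the Lipschitz functions of a smooth map with compact derivative.

Assume a compactness condition, and let the objective be Lipschitz and $g$ be $C^2$ near the solutions. Then the penalty is exact if at each critical solution the objective is in $S_m$ and $g''$ is uniformly negative on an $m$-dimensional subspace (for an equality, also uniformly positive on another). At a critical boundary point of the feasible set, this condition on $g$ is necessary for exactness throughout $S_m$. The bound defining $S_m$ is also necessary, for a locally Lipschitz objective, if local minimizers of the penalty function are to be feasible uniformly over the corresponding quadratic inequalities. Finally, for an indefinite homogeneous quadratic inequality with compact negative part, we find the optimal penalty function for a class of composite objectives.

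*Mathematics Subject Classification:* 49M30, 90C26, 90C30.

*Keywords:* Critical point, essential spectrum, Hilbert space, nonsmooth objective, penalty function.

## 1. Introduction and the main results

Since the work of Eremin [8] and Zangwill [16], a standard way to remove a constraint has been to add a multiple of its violation to the objective. The penalty is called exact if a finite multiple leaves the solutions unchanged; see [4], [6] for surveys. This paper concerns solutions at which the gradient of the constraint vanishes. We ask how much nonsmoothness of the objective is compatible with exactness at such points.

Let $X$ be a real Hilbert space. We write $B(x,r)$ for the closed ball, $B(r)=B(0,r)$, and $d(x,A)$ for the distance from $x$ to $A$. The positive and negative parts of a bounded self-adjoint operator $H$ are $H_+,H_-\ge0$, so that $H=H_+-H_-$. The slope of a function $\varphi$ at $y$ is
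$$|\nabla\varphi|(y)=\limsup_{z\to y}\frac{\max\{\varphi(y)-\varphi(z),0\}}{\|z-y\|}.$$

Let $g:X\to\mathbb R$ be continuous, let $c\in g(X)$, and let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below. Our problems are
$$\text{minimize } f(x)\ \text{ subject to } g(x)=c, \tag{$P_e$}$$
$$\text{minimize } f(x)\ \text{ subject to } g(x)\le c. \tag{$P_i$}$$
Put $\varphi=|g-c|$ for $(P_e)$ and $\varphi=\max\{g-c,0\}$ for $(P_i)$, and set
$$A=\varphi^{-1}(0),\qquad f_*=\inf_A f,\qquad \psi_\lambda=f+\lambda\varphi\quad(\lambda>0).$$
We assume that $f_*<\infty$. We call $f$ coercive if $f(x)\to\infty$ as $\|x\|\to\infty$.

Exactness can be characterized by calmness conditions on the pair $f,\varphi$ [3], [6], [13], and for well-posed problems it reduces to a local question [7]. It is usually verified from second-order sufficient optimality conditions [9] or, for Lipschitz $f$, from first-order regularity of the constraint or an error bound $d(x,A)\le C\varphi(x)$ [1], [6], [17]. This bound fails near any boundary point $\bar x$ of $A$ at which a smooth $g$ has $g'(\bar x)=0$, because $\varphi(x)=o(d(x,A))$ as $x\to\bar x$.

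The closest results to ours are those of Zaslavski [18], [19], who showed that exactness can survive at such points. In [19, Theorems 1.1 and 1.2] he assumes the following:

- $f$ is coercive, and for some $\gamma>0$ all the sets $B(r)\cap g^{-1}([c-\gamma,c+\gamma])$ are compact;
- near each solution $\bar x\in g^{-1}(c)$, the function $g$ is $C^2$ and $f$ has a Lipschitz gradient;
- if $g'(\bar x)=0$ at such a solution, then $g''(\bar x)$ has a negative direction and, for $(P_e)$, also a positive one.

He concludes that for large $\lambda$ approximate minimizers of $\psi_\lambda$ are close to approximate solutions. Since $g^{-1}([c-\gamma,c+\gamma])$ contains a ball, the first assumption forces $\dim X<\infty$. In [18] a Palais–Smale condition is used instead, with $f$ and $g$ smooth everywhere.

Smoothness of $f$ cannot simply be dropped. Consider in $\mathbb R^3$ the constraint
$$x_3^2-x_1^2-x_2^2\le0. \tag{1.1}$$
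For $f(x)=|x_1|+|x_2|-x_3+\|x\|^2$ we have $f_*=0$, while $\psi_\lambda(0,0,t)=-t+(1+\lambda)t^2<0$ for small $t>0$. On the other hand, we shall see that the penalty for (1.1) is exact for every coercive maximum of two $C^2$ functions.

The following quantities explain the difference. Let $h$ be finite at $y$ and let $E\ne\{0\}$ be a closed subspace of $X$. Denote by $\kappa(h,y;E)$ the supremum of all $M\in\mathbb R$ for which there are $p\in X$ and $r>0$ with
$$h(y+u)\ge h(y)+\langle p,u\rangle+\tfrac M2\|u\|^2\qquad(u\in E\cap B(r)). \tag{1.2}$$
Here $\sup\emptyset=-\infty$. For $m\in\{1,2,\dots,\infty\}$ put
$$\kappa_m(h,y)=\sup\{\kappa(h,y;E):\ \dim E=m\}.$$
If $h$ is $C^2$ near $y$, then Taylor's formula gives
$$\kappa(h,y;E)=\inf\{\langle h''(y)u,u\rangle:\ u\in E,\ \|u\|=1\}. \tag{1.3}$$
Thus $\kappa_m$ generalizes the $m$-th largest eigenvalue of the Hessian. We write $f\in S_m(\bar x)$ if $\kappa_m(f,y)$ is bounded above for $y$ near $\bar x$ with $f(y)<\infty$.

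Our basic assumption involves no differentiability and no compactness.

**(H)** There are $\gamma>0$, $L\ge0$ and $\sigma>0$ such that each $y$ with $0<\varphi(y)<\gamma$ and $f(y)<f_*+\gamma$ satisfies at least one of the following:

(H1) $f$ is $L$-Lipschitz near $y$ and $|\nabla\varphi|(y)\ge\sigma$;

(H2) $\kappa(f,y;E)\le L$ and $\kappa(-\varphi,y;E)\ge\sigma$ for some closed subspace $E\neq\{0\}$, which may depend on $y$.

**Theorem 1.1.** *Assume (H), and let*
$$\lambda>\Lambda:=\max\{L/\sigma,\ (f_*-\inf_X f+\gamma)/\gamma\}.$$
*Then $\inf_X\psi_\lambda=f_*$. Moreover, if $0<\varepsilon\le1$ and*
$$\psi_\lambda(x)<\inf_X\psi_\lambda+\min\{\gamma,\ (\lambda\sigma-L)\varepsilon^2/2\}, \tag{1.4}$$
*then there is $y\in A$ with $\|y-x\|<\varepsilon$ and $f(y)\le\psi_\lambda(x)$.*

Since $A$ is closed, it follows that for $\lambda>\Lambda$ the minimizers of $\psi_\lambda$ are precisely the solutions of the constrained problem. The conclusion of [19, Theorems 1.1 and 1.2] holds with $\Lambda_0=\Lambda+1$ and $\delta=\frac12\min\{\varepsilon,\gamma,\sigma\varepsilon^2/2\}$ for $\varepsilon\le1$. The order $\varepsilon^2$ is best possible, as (1.1) shows with $f=\|\cdot\|^2$ and $x=(0,0,t)$.

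To verify (H) from data at the solutions, we use either of two compactness conditions.

**(C1)** Every sequence $y_k\notin A$ with $\varphi(y_k)\to0$ and $\limsup f(y_k)\le f_*$ has a convergent subsequence.

**(C2)** The function $f$ is coercive and Lipschitz on bounded sets, $g\in C^1(X)$, and every bounded sequence with $g(y_k)\to c$ and $g'(y_k)\to0$ has a convergent subsequence.

For $g$ of class $C^2$ near $\bar x$, we also consider the condition

**(I$_m$)** $\kappa_m(-g,\bar x)>0$ and, in the case of $(P_e)$, also $\kappa_m(g,\bar x)>0$.

By (1.3) and the spectral theorem for $H=g''(\bar x)$,
$$\kappa_m(-g,\bar x)>0\iff\begin{cases}\operatorname{rank}H_-\ge m,& m<\infty,\\ H_-\text{ is not compact},& m=\infty.\end{cases} \tag{1.5}$$
The last condition says that the essential spectrum of $H$ meets $(-\infty,0)$.

**Theorem 1.2.** *Assume (C1) or (C2). Suppose that each solution $\bar x$ on the boundary of $A$ satisfies one of the following:*

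*(i) $f$ is Lipschitz and $g$ is $C^1$ near $\bar x$, and $g'(\bar x)\ne0$;*

*(ii) $g$ is $C^2$ near $\bar x$, and for some $m\in\{1,2,\dots,\infty\}$ both $f\in S_m(\bar x)$ and (I$_m$) hold.*

*Then (H) holds, and hence so do the conclusions of Theorem 1.1.*

The next result supplies members of $S_m(\bar x)$.

**Proposition 1.3.** *Let $U$ be an open ball centered at $\bar x$ and $Y$ a Banach space. Let $f=f_0+h\circ F$ on $U$, where $f_0-\frac{L_0}2\|\cdot\|^2$ is finite and concave for some $L_0\ge0$, the map $F:U\to Y$ has a Lipschitz derivative, and $h:Y\to\mathbb R$ is Lipschitz.*

*1. If $m<\infty$ and $\operatorname{rank}F'(y)<m$ for all $y\in U$, then $f\in S_m(\bar x)$. If in addition $F$ is linear, then $h:Y\to\mathbb R\cup\{\infty\}$ may be arbitrary.*

*2. If $F'(y)$ is compact for all $y\in U$, then $f+w\in S_\infty(\bar x)$ for every sequentially weakly upper semicontinuous $w:U\to\mathbb R$.*

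The hypotheses of [19] imply those of Theorem 1.2 with (C1) and $m=1$. Each further negative direction of $g''$ (and positive direction, for $(P_e)$) allows one more direction of nonsmoothness in $f$. For example, a maximum of $m$ functions of class $C^2$ lies in $S_m(\bar x)$, because
$$\max_i f_i=f_1+\max\{0,f_2-f_1,\dots,f_m-f_1\}.$$
So does a $C^2$ function plus the $\ell^1$ norm on $\mathbb R^n$, if $\bar x$ has fewer than $m$ zero coordinates. The class $S_\infty(\bar x)$ contains $f_0(x)+\|Tx-b\|_Y$ for $f_0\in C^2$ and any compact linear $T:X\to Y$.

The remaining theorems concern sharpness. They are local, and in them $f$ is subject only to the stated hypotheses. We say that the penalty is *exact at $\bar x$* if $\bar x$ is a local minimizer of $\psi_\lambda$ for some $\lambda$.

For $m<\infty$, let $\mathcal M_m$ be the set of maxima of $m$ functions from $C^2(X)$. Let $\mathcal M_\infty$ be the set of functions $f_0+\|F(\cdot)\|$ with $f_0\in C^2(X)$, $F\in C^2(X;X)$ and every $F'(x)$ compact.

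**Theorem 1.4.** *Consider $(P_e)$ or $(P_i)$. Let $g$ be $C^2$ near a boundary point $\bar x$ of $A$, and let $m\in\{1,2,\dots,\infty\}$. The following are equivalent.*

*(a) Either $g'(\bar x)\ne0$ or (I$_m$) holds.*

*(b) The penalty is exact at $\bar x$ for every $f\in S_m(\bar x)$ which is Lipschitz near $\bar x$ and has a local minimum on $A$ at $\bar x$.*

*(c) The penalty is exact at $\bar x$ for every coercive $f\in\mathcal M_m$ which is Lipschitz on bounded sets and has $\bar x$ as its unique minimizer on $A$.*

Here $g$ is fixed, and $g''(\bar x)$ may be degenerate. The case $m=1$ shows that, at boundary points of $A$, the Hessian condition of [19] is necessary for exactness for all $C^2$ objectives.

The bound on $\kappa_m(f,\cdot)$ and the ratio $L/\sigma$ are optimal for each individual objective, in the following sense.

**Theorem 1.5.** *Let $f$ be locally Lipschitz on an open set $U\subset X$. Let $m\in\{1,2,\dots,\infty\}$, $L\ge0$ and $\sigma>0$. The following are equivalent.*

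*(a) $\kappa_m(f,y)\le L$ for all $y\in U$.*

*(b) For every continuous quadratic polynomial $g$ with $\kappa_m(-g,\cdot)\ge\sigma$, every $c\in g(X)$ and every $\lambda>L/\sigma$, each local minimizer $y\in U$ of $f+\lambda\max\{g-c,0\}$ satisfies $g(y)\le c$.*

Our last theorem identifies, for quadratic constraints, what replaces the linear penalty when it fails. Consider $(P_i)$ with $g(x)=\frac12\langle Hx,x\rangle$ and $c=0$, where $H$ is bounded and self-adjoint, $H_+\ne0$, and $H_-\ne0$ is compact. Let $\sigma_1\ge\sigma_2\ge\dots>0$ be the finite or infinite list of nonzero eigenvalues of $H_-$, with multiplicity.

Fix numbers $s_1\ge s_2\ge\dots\ge0$. Let $\mathcal K$ consist of the functions $f_0+h\circ T$, where $f_0$ has a Lipschitz gradient on $X$, the function $h:X\to\mathbb R$ is Lipschitz, and $T:X\to X$ is a bounded linear operator with
$$\inf\{\|T-R\|:\ \operatorname{rank}R<j\}\le s_j\qquad\text{for all } j.$$
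Define
$$\omega(t)=\inf_j\Big(s_j\sqrt{t/\sigma_j}+t/\sigma_j\Big),\qquad t\ge0.$$

**Theorem 1.6.** *In this setting, let $\beta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\beta(0)=0$. The following are equivalent.*

*(a) $\liminf_{t\downarrow0}\beta(t)/\omega(t)>0$.*

*(b) For each $f\in\mathcal K$ with $f(0)=\inf_Af$, there is $\lambda>0$ such that $0$ is a local minimizer of $f+\lambda\,\beta\circ\varphi$.*

For instance, let $s_j=j^{-a}$ and $\sigma_j=j^{-b}$ for all $j\ge1$, with $a,b>0$. Minimizing over $j$ shows that the penalty $\varphi^\theta$, $\theta>0$, has property (b) exactly when
$$\theta\le\max\Big\{\frac12,\ \frac{2a}{2a+b}\Big\}.$$
Thus every number in $[1/2,1)$ occurs as an optimal exponent.

Several ideas used below come from earlier work. Theorem 1.1 follows Zaslavski's scheme [18], [19] of applying a variational principle and then a second-order test at an infeasible point. Second-order tests have also been used for error bounds [12]. Counting negative directions at degenerate points is central to Arutyunov's optimality conditions for smooth problems [2]. In finite dimensions, bounds on one eigenvalue of the Hessian of a nonsmooth function are studied as $q$-convexity [10], [11], [14], and $\kappa_m$ is modeled on that notion. The penalization of normal directions in Section 4 is the device used for restriction theorems in [11].

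## 2. Proofs of Theorems 1.1 and 1.2 and of Proposition 1.3

We use Stegall's variational principle ([15]; see [5, Chapter 1, Theorem 4.2]) in the following form. *If $\Theta$ is lower semicontinuous, bounded below and not identically $\infty$ on a closed ball $B\subset X$, then $\Theta+\langle p,\cdot\rangle$ attains its minimum on $B$ for a dense set of $p\in X$.*

**Proof of Theorem 1.1.** Write $\psi=\psi_\lambda$ and let $x$ satisfy (1.4). If $x\in A$, take $y=x$. Otherwise $d(x,A)>0$. Choose $\nu\in(0,\lambda\sigma-L)$ with $\psi(x)<\inf\psi+\nu\varepsilon^2/2$. Then choose $\eta>0$ such that
$$\eta<\lambda\sigma-L-\nu,\qquad \eta<\tfrac\nu2d(x,A)^2,\qquad \psi(x)+\eta<\inf\psi+\min\{\gamma,\nu\varepsilon^2/2\}. \tag{2.1}$$
By Stegall's principle there is $p$ with $\|p\|<\eta$ such that
$$\Theta(z)=\psi(z)+\tfrac\nu2\|z-x\|^2+\langle p,z-x\rangle$$
attains its minimum on $B(x,\varepsilon)$ at some point $y$. Since $\Theta(y)\le\Theta(x)$ and $\varepsilon\le1$,
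$$\psi(y)+\tfrac\nu2\|y-x\|^2\le\psi(x)+\eta. \tag{2.2}$$
By (2.1) and (2.2), $\|y-x\|<\varepsilon$ and $\psi(y)<\inf\psi+\gamma\le f_*+\gamma$. Hence $f(y)<f_*+\gamma$, and $\varphi(y)<\gamma$ because $\lambda>\Lambda$.

The point $y$ is a local minimizer of $\Theta$. With $q=p+\nu(y-x)$, this means that for all small $u\in X$
$$\lambda\big(\varphi(y)-\varphi(y+u)\big)\le f(y+u)-f(y)+\langle q,u\rangle+\tfrac\nu2\|u\|^2. \tag{2.3}$$

Suppose that $y\notin A$. Then (H1) or (H2) holds at $y$. Under (H1), dividing (2.3) by $\|u\|$ and letting $u\to0$ gives
$$\lambda\sigma\le L+\|q\|\le L+\eta+\nu,$$
which contradicts (2.1). Under (H2), for every $M<\sigma$ there is $p'$ such that
$$\varphi(y)-\varphi(y+u)\ge\langle p',u\rangle+\tfrac M2\|u\|^2$$
for small $u\in E$. By (2.3), $\kappa(f,y;E)\ge\lambda M-\nu$. Letting $M\uparrow\sigma$ gives $L\ge\lambda\sigma-\nu$, again a contradiction.

Thus $y\in A$, and (2.1) and (2.2) yield
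$$f(y)\le\psi(x)+\eta-\tfrac\nu2d(x,A)^2\le\psi(x).$$
Applying this along a minimizing sequence of $\psi$ gives $f_*\le\inf\psi$. The reverse inequality holds because $\psi=f$ on $A$. $\square$

**Lemma 2.1.** *If $\bar x$ satisfies (i) or (ii) of Theorem 1.2, then there are $r,L,\sigma>0$ such that (H1) or (H2) holds at every $y\in B(\bar x,r)\setminus A$ with $f(y)<\infty$.*

*Proof.* Near a point $y\notin A$ we have $\varphi=s(g-c)$, where $s=1$ for $(P_i)$ and $s\in\{1,-1\}$ for $(P_e)$.

In case (i), $|\nabla\varphi|(y)=\|g'(y)\|\ge\|g'(\bar x)\|/2$ for $y$ near $\bar x$. This gives (H1).

In case (ii) there are $\sigma>0$ and, for each possible sign $s$, a closed subspace $E_s$ of dimension $m$ on which $\langle sg''(\bar x)u,u\rangle\le-2\sigma\|u\|^2$. By (1.3) and the continuity of $g''$, we have $\kappa(-\varphi,y;E_s)\ge\sigma$ for $y\notin A$ near $\bar x$, where $s$ is the sign belonging to $y$. Also $\kappa(f,y;E_s)\le\kappa_m(f,y)$, which is bounded above near $\bar x$. This gives (H2). $\square$

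**Proof of Theorem 1.2.** Suppose that (H) fails. Then for each $k$ there is $y_k$ with
$$0<\varphi(y_k)<1/k,\qquad f(y_k)<f_*+1/k,$$
at which both (H1) and (H2) fail for $L=k$ and $\sigma=1/k$. In particular $g(y_k)\to c$.

Under (C2) the sequence is bounded, and $f$ is $k$-Lipschitz near $y_k$ for large $k$. The failure of (H1) then gives $\|g'(y_k)\|<1/k$. So under either (C1) or (C2), a subsequence converges to some $\bar x$.

This point lies on the boundary of $A$, and it is a solution because $f$ is lower semicontinuous. Conditions (H1) and (H2) are preserved when $L$ increases and $\sigma$ decreases. Hence Lemma 2.1 contradicts the choice of $y_k$ for large $k$ in the subsequence. $\square$

**Proof of Proposition 1.3.** Let $L_1$ and $\ell$ be Lipschitz constants of $F'$ and $h$. For $y\in U$ and small $u$ we have $\|F(y\pm u)-F(y)\|\le\|F'(y)u\|+L_1\|u\|^2/2$. Therefore
$$f(y+u)+f(y-u)-2f(y)\le(L_0+\ell L_1)\|u\|^2+2\ell\|F'(y)u\|. \tag{2.4}$$
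If $f$ satisfies (1.2), then the left side is at least $M\|u\|^2$ for small $u\in E$.

In part 1, an $m$-dimensional $E$ contains arbitrarily small $u\ne0$ with $F'(y)u=0$. Hence $M\le L_0+\ell L_1$. If $F$ is linear, then $h\circ F$ is constant along $y+\mathbb Ru$, so $M\le L_0$ for any $h$.

In part 2, suppose that $f+w$ satisfies (1.2) on an infinite-dimensional $E$. Take $u=te_j$, where $t>0$ is small and fixed and $(e_j)$ is an orthonormal sequence in $E$. Then $F'(y)e_j\to0$ and $\limsup_jw(y\pm te_j)\le w(y)$. Letting $j\to\infty$ and using (2.4), we again obtain $M\le L_0+\ell L_1$. $\square$

## 3. Proof of Theorem 1.4

Let $\vartheta(t)=\max\{t,0\}^3$, which is of class $C^2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$.

**(a) implies (b).** Take $r,L,\sigma$ from Lemma 2.1, with $r$ so small that $f$ is Lipschitz on $B(\bar x,r)$ and $f\ge f(\bar x)$ on $A\cap B(\bar x,r)$. Put
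$$\hat f(x)=f(x)+K\vartheta(\|x-\bar x\|^2-r^2/4)\qquad(x\in B(\bar x,r)),$$
and $\hat f=\infty$ elsewhere. Choose $K>0$ so that $\hat f\ge f(\bar x)+1$ on the boundary sphere.

The first two derivatives of the added term are bounded on the ball by some $L'$. So this term raises local Lipschitz constants and the numbers $\kappa(f,y;E)$ by at most $L'$. Thus $\inf_A\hat f=f(\bar x)$, and $\hat f$ satisfies (H) with $\gamma=1$ and the constants $L+L'$ and $\sigma$. By Theorem 1.1, $\hat f+\lambda\varphi\ge f(\bar x)$ for large $\lambda$. Since $\hat f=f$ on $B(\bar x,r/2)$, (b) follows.

**(b) implies (c).** This follows from Proposition 1.3.

**(c) implies (a).** Suppose that (a) fails, and normalize $\bar x=0$ and $c=0$. We may assume that
$$g'(0)=0,\qquad\kappa_m(-g,0)\le0,\qquad 0\in\overline{\{g>0\}}. \tag{3.1}$$
For $(P_i)$ this is immediate. For $(P_e)$ we are free to change the sign of $g$, so we first arrange that $\kappa_m(-g,0)\le0$. If the last condition in (3.1) then fails, $g\le0$ near $0$. In that case $\kappa_m(g,0)\le0$, and $0\in\overline{\{g<0\}}$ because $0$ is a boundary point of $A$. So $-g$ satisfies (3.1).

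For both problems, $g\le0$ on $A$ and $\varphi=g$ on $\{g>0\}$.

Let $H=g''(0)$ and $T=H_-^{1/2}$. By (1.5), $\operatorname{rank}T<m$ if $m<\infty$, and $T$ is compact if $m=\infty$. For $m=\infty$ put $N(z)=\|z\|$. For $m<\infty$ choose $\xi_1,\dots,\xi_m\in T(X)$, not necessarily distinct, whose convex hull contains the unit ball of $T(X)$, and put $N(z)=\max_i\langle\xi_i,z\rangle$. In both cases
$$N(0)=0,\qquad N(Tz)\ge\|Tz\|,$$
and $f_0+N\circ T\circ\Phi\in\mathcal M_m$ whenever $f_0\in C^2(X)$ and $\Phi\in C^2(X;X)$.

We first construct a globally Lipschitz $\tilde f\in\mathcal M_m$, a number $r_0>0$ and points $x_k\to0$ such that
$$\tilde f(0)=0,\qquad\tilde f\ge0\text{ on }A\cap B(r_0),\qquad g(x_k)>0,\qquad\frac{\tilde f(x_k)}{g(x_k)}\to-\infty. \tag{3.2}$$

*Case 1: $H$ is invertible.* Then $H_++H_-\ge\alpha I$ for some $\alpha>0$, and $H_+\ne0$ by (3.1). For $x\in A$ near $0$, Taylor's formula gives $\langle Hx,x\rangle\le\frac\alpha2\|x\|^2$. Hence
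$$\alpha\|x\|^2\le\langle Hx,x\rangle+2\|Tx\|^2\le\tfrac\alpha2\|x\|^2+2\|Tx\|^2,$$
so $\|x\|\le C\|Tx\|$ with $C=2/\sqrt\alpha$.

Take a unit vector $v\in H_+(X)$. Then $Tv=0$ and $\langle Hv,v\rangle>0$. Put
$$\tilde f(x)=N(CTx)-\langle v,x\rangle,\qquad x_k=v/k.$$
For large $k$ we have $\tilde f(x_k)=-1/k$ and $0<g(x_k)=O(k^{-2})$. This proves (3.2) after finitely many terms are discarded.

*Case 2: $H$ is not invertible.* We claim that there are $x_k\to0$ with
$$g(x_k)>0,\qquad\|Hx_k\|=o(\|x_k\|). \tag{3.3}$$

If $H_+=0$, take any $x_k\to0$ with $g(x_k)>0$. Then $\|Tx_k\|^2=-\langle Hx_k,x_k\rangle\le o(\|x_k\|^2)$, and (3.3) follows from $H=-T^2$.

If $H_+\ne0$, fix $v$ with $\langle Hv,v\rangle>0$. A noninvertible self-adjoint operator is not bounded below. So there are unit vectors $w_k$ with $\|Hw_k\|\le1/k$ and with $\|Hw_k\|$ so small that $z_k=w_k+v/k$ satisfies $\langle Hz_k,z_k\rangle>0$. Then $\|z_k\|\to1$ and $Hz_k\to0$. The points $x_k=t_kz_k$, with sufficiently small $t_k\in(0,1/k)$, satisfy (3.3). This proves the claim.

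Put $r_k=\|x_k\|$ and
$$\eta_k=\frac{g(x_k)}{r_k^2}+\frac{\|g'(x_k)\|}{r_k}+\sup_{\|x\|\le2r_k}\|g''(x)-H\|.$$
By (3.3) and Taylor's formula, $0<\eta_k\to0$. Passing to a subsequence, we may assume that $g$ is $C^2$ near $B(2r_1)$, that $\eta_k\le1$, and that $r_{k+1}\le r_k/4$. The balls $B_k=B(x_k,r_k/2)$ are then pairwise disjoint and do not contain $0$.

Define
$$Q_k(z)=g(x_k)+\langle g'(x_k),z\rangle-\eta_k\|z\|^2.$$
If $x_k+z\in A\cap B_k$, then Taylor's formula at $x_k$ gives
$$0\ge g(x_k+z)\ge Q_k(z)-\|Tz\|^2.$$
We also have $Q_k(z)\le\eta_kr_k^2$. The smaller of two nonnegative numbers is at most their geometric mean, so
$$Q_k(z)\le\eta_k^{1/2}r_k\|Tz\|\qquad(x_k+z\in A\cap B_k). \tag{3.4}$$

Let $\chi_k(x)=\chi(\|x-x_k\|^2/r_k^2)$, and set
$$f_0(x)=-\sum_k\eta_k^{-1/4}\chi_k(x)Q_k(x-x_k),\qquad \Phi(x)=\sum_k\eta_k^{1/4}r_k\chi_k(x)(x-x_k).$$
In each series the $k$-th term is supported in $B_k$, and its derivative of order $j=0,1,2$ is $O(\eta_k^{1/4}r_k^{2-j})$ uniformly on $X$. Since the supports are disjoint, both series converge uniformly together with their first two derivatives. Thus $f_0$ and $\Phi$ are $C^2$ and Lipschitz.

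Put $\tilde f=f_0+N\circ T\circ\Phi$. This function vanishes outside $\bigcup_kB_k$. For $x=x_k+z\in A\cap B_k$, (3.4) gives
$$\tilde f(x)\ge\eta_k^{-1/4}\chi_k(x)\big(\eta_k^{1/2}r_k\|Tz\|-Q_k(z)\big)\ge0.$$
Finally, $\tilde f(x_k)=-\eta_k^{-1/4}g(x_k)$. This proves (3.2).

*Completion of the proof.* In either case we may assume that $r_k=\|x_k\|\le1$ is decreasing. Let $\alpha_k=\min_{i\le k}g(x_i)$, and define
$$f(x)=\tilde f(x)+K\vartheta(\|x\|^2-r_0^2/4)+\sum_{k\ge1}2^{-k}\alpha_k\,\vartheta(\|x\|^2-r_{k+1}^2).$$
The series and its first two derivatives converge uniformly on bounded sets. Its sum is positive for $x\ne0$. At $x_j$ only the terms with $k\ge j$ contribute, so the sum there is at most $g(x_j)$.

Since $\tilde f$ is Lipschitz, we can choose $K>0$ so that $f(x)\ge\|x\|$ for $\|x\|\ge r_0$. Then $f\in\mathcal M_m$ is coercive and Lipschitz on bounded sets, and $0$ is its unique minimizer on $A$. By (3.2), $f(x_k)/\varphi(x_k)\to-\infty$. Hence for every $\lambda$ we have $\psi_\lambda(x_k)<0=\psi_\lambda(0)$ for large $k$, and (c) fails. $\square$

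## 4. Proof of Theorem 1.5

**(a) implies (b).** Let $y$ be a local minimizer as in (b), and suppose that $g(y)>c$. Then $f(y+u)-f(y)\ge\lambda(g(y)-g(y+u))$ for small $u$. Hence
$$\kappa_m(f,y)\ge\lambda\kappa_m(-g,y)\ge\lambda\sigma>L,$$
which contradicts (a).

**(b) implies (a).** Suppose that (a) fails at some point. After a translation we may assume that this point is $0$ and that $f(0)=0$. There are $M>L$, $p\in X$, $r>0$ and a closed subspace $E$ of dimension $m$ such that
$$f(u)\ge\langle p,u\rangle+\tfrac M2\|u\|^2\qquad(u\in E\cap B(r)).$$
We may assume that $B(r)\subset U$ and that $f$ is $\ell$-Lipschitz on $B(r)$.

Choose $\lambda$ with $L<\lambda\sigma<M$, and put $a=(M-\lambda\sigma)/2$. Write $x=u+v$ with $u\in E$ and $v\in E^\perp$. For $K\ge2a$ define
$$g_K(x)=-\tfrac\sigma2\|u\|^2+\lambda^{-1}\big(K\|v\|^2-\langle p,u\rangle\big).$$
On $B(r)$ we have
$$f(x)+\lambda g_K(x)\ge a\|u\|^2-\ell\|v\|+K\|v\|^2\ge a\|x\|^2-\frac{\ell^2}{2K}.$$
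Fix $K$ so large that the right side is at least $ar^2/2$ when $\|x\|=r$.

By Stegall's principle there is $q$ with $\|q\|<ar/4$ such that $f+\lambda g_K+\langle q,\cdot\rangle$ attains its minimum on $B(r)$ at some $y$. This function vanishes at $0$ and is positive on the boundary sphere, so $\|y\|<r$.

Put $g=g_K+\lambda^{-1}\langle q,\cdot\rangle$ and $c=g(y)-1$. Then $\kappa_m(-g,\cdot)\ge\sigma$, and $c\in g(X)$ because $g$ is unbounded below on $E$. The point $y$ is a local minimizer of $f+\lambda\max\{g-c,0\}$ with $g(y)>c$. Thus (b) fails. $\square$

## 5. Proof of Theorem 1.6

Let $e_j$ be orthonormal vectors with $He_j=-\sigma_je_j$.

**(a) implies (b).** Let $f=f_0+h\circ T\in\mathcal K$ with $f(0)=\inf_Af$. Let $L_0$ and $\ell$ be Lipschitz constants of $f_0'$ and $h$. Fix $x$ with $t=g(x)>0$, and fix $j$.

Every operator of rank less than $j$ annihilates a unit vector in $\operatorname{span}(e_1,\dots,e_j)$. By compactness of its unit sphere, this span therefore contains a unit vector $e$ with $\|Te\|\le s_j$. For $\xi\in\mathbb R$,
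$$f(x+\xi e)\le f(x)+\xi\langle f_0'(x),e\rangle+\tfrac{L_0}2\xi^2+\ell s_j|\xi|. \tag{5.1}$$

Since $\langle He,e\rangle\le-\sigma_j$, the polynomial $g(x+\xi e)$ has roots $\xi_1<0<\xi_2$ with $|\xi_1|\xi_2\le2t/\sigma_j$. At both roots the left side of (5.1) is at least $f(0)$. Average (5.1) over the two roots, with the weights that make the mean of $\xi$ zero. The mean of $\xi^2$ is then $|\xi_1|\xi_2$, and the mean of $|\xi|$ is at most its square root. We obtain
$$f(0)\le f(x)+L_0t/\sigma_j+\ell s_j\sqrt{2t/\sigma_j}.$$
Taking the infimum over $j$ gives $f(0)\le f(x)+(L_0+\sqrt2\,\ell)\,\omega(\varphi(x))$ for all $x\in X$. Together with (a), this proves (b).

**(b) implies (a).** Suppose that $t_k\downarrow0$ and $\beta(t_k)=o(\omega_k)$, where $\omega_k=\omega(t_k)$. It suffices to find $f\in\mathcal K$ and $x_k\to0$ such that, along a subsequence,
$$f(0)=0,\qquad f\ge0\text{ on }A,\qquad\varphi(x_k)\le t_k,\qquad\limsup f(x_k)/\omega_k<0. \tag{5.2}$$

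Put $Tx=\sum_js_j\langle x,e_j\rangle e_j$. This operator is admissible in the definition of $\mathcal K$. Let $n(z)=(\frac12\langle H_-z,z\rangle)^{1/2}$, which is a seminorm. We claim that
$$\omega(n(z)^2)\le2\|Tz\|+2\|z\|^2\qquad(z\in X). \tag{5.3}$$
Indeed, let $t=n(z)^2>0$ and $\mu_j=\sigma_j\langle z,e_j\rangle^2/t$. Then
$$\sum_j\mu_j=2,\qquad\|Tz\|^2=\sum_j\mu_j\frac{s_j^2t}{\sigma_j},\qquad\|z\|^2\ge\sum_j\mu_j\frac t{\sigma_j}.$$
Each $j$ satisfies $s_j\sqrt{t/\sigma_j}\ge\omega(t)/2$ or $t/\sigma_j\ge\omega(t)/2$. One of these two sets of indices has total weight at least $1$, and (5.3) follows.

Choose $v\in H_+(X)$ with $\langle Hv,v\rangle=2$, and put $\tau(x)=\frac12\langle Hv,x\rangle$. Then $Tv=0$, $\tau(v)=1$ and $\tau(e_j)=0$. By the Cauchy–Schwarz inequality,
$$\tau(x)\le\big(\tfrac12\langle H_+x,x\rangle\big)^{1/2}\le n(x)\qquad(x\in A). \tag{5.4}$$
The function $\omega(t)/t$ is nonincreasing and $\omega(t)/\sqrt t$ is nondecreasing. So one of the following cases occurs.

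*Case 1: $\omega(t)/t$ is bounded.* Then $f=-g$ and $x_k=\sqrt{t_k}\,v$ satisfy (5.2).

*Case 2: $\omega(t)/\sqrt t\to\rho>0$ as $t\downarrow0$.* By (5.3) and (5.4), the function
$$f(x)=2\|Tx\|+2\|x\|^2-\rho\tau(x)$$
is nonnegative on $A$. For $x_k=\sqrt{t_k}\,v$ we have $f(x_k)/\omega_k\to-1$, so (5.2) holds.

*Case 3: $\omega(t)/t\to\infty$ and $\omega(t)/\sqrt t\to0$ as $t\downarrow0$.* The second limit gives $\inf_js_j/\sqrt{\sigma_j}=0$, and the first shows that this infimum is not attained. Hence the list $(\sigma_j)$ is infinite, $\sigma_j\to0$ and $s_j\to0$.

Put $r_k=\omega_k/\sqrt{t_k}$. Then $r_k\to0$ and $\sqrt{t_k}=o(r_k)$. Passing to a subsequence, we may assume that $r_{k+1}\le r_k/4$.

If $n(z)\ge\sqrt{t_k}/4$, the two monotonicity properties give
$$\frac{\omega(n(z)^2)}{n(z)}\ge\frac{4\,\omega(t_k/16)}{\sqrt{t_k}}\ge\frac{r_k}4.$$
Otherwise $r_kn(z)\le\omega_k/4$. By (5.3), in both cases
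$$r_kn(z)\le8\|Tz\|+8\|z\|^2+\omega_k/4. \tag{5.5}$$

Let $w_k=r_ke_{j(k)}$, with $j(k)$ so large that $8\|Tw_k\|+r_kn(w_k)\le\omega_k/4$. Applying (5.4), and then (5.5) with $z=x-w_k$, we find that
$$Q_k(x):=r_k\tau(x)-8\|x-w_k\|^2-\omega_k/2\le8\|Tx\|\qquad(x\in A). \tag{5.6}$$
With $\chi$ as in Section 3, define
$$f(x)=8\|Tx\|-\sum_k\chi\big(\|x-w_k\|^2/r_k^2\big)\,Q_k(x).$$

The terms of the series have disjoint supports, none of which contains $0$. Since $\omega_k=o(r_k^2)$, the derivative of order $j=0,1,2$ of the $k$-th term is $O(r_k^{2-j})$. So the partial sums converge uniformly together with their gradients, and these gradients have a common Lipschitz constant. Hence $f\in\mathcal K$ and $f(0)=0$. By (5.6), $f\ge0$ on $A$.

Finally, let $x_k=w_k+\sqrt{t_k}\,v$. Then $x_k\to0$ and $g(x_k)=t_k-n(w_k)^2\le t_k$. For large $k$ the $k$-th cutoff equals $1$ at $x_k$, so
$$f(x_k)=8\|Tw_k\|-\omega_k/2+8t_k\|v\|^2\le-\omega_k/4+o(\omega_k).$$
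This proves (5.2) and completes the proof. $\square$
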